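# Dynamic product-based possibilistic networks: underflow is EXPSPACE-complete on geometric scales and undecidable otherwise

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network *underflows* if sequences of observations can drive a non-zero posterior degree arbitrarily close to zero. Min-based possibilistic networks never do so. This paper determines the complexity of recognising underflow in product-based networks with time-invariant tables and one hidden variable per time slice.

Let the tables take their values in Δ ∪ {0,1}, for a fixed non-empty finite set Δ of rationals in (0,1). If the elements of Δ are integer powers of one number, the problem is EXPSPACE-complete. For every other Δ it is undecidable. For Bayesian networks of the same form, it is undecidable even when all non-zero probabilities are powers of 1/2. It follows that, for min-plus automata with integer weights, termination of Mohri's determinisation algorithm is EXPSPACE-complete and determinisability is EXPSPACE-hard.

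## 1 Introduction

Possibilistic networks describe uncertain knowledge by a directed acyclic graph and local tables, as Bayesian networks do. Degrees are combined by the minimum in min-based networks and by multiplication in product-based networks.

Levray, Benferhat and Tabia [14] give two computational reasons for preferring these models to probabilistic ones. The first is the cost of queries, and they prove that *MAP* and *MPE* inference are NP-complete. The second is numerical: probabilities propagated along a long sequence underflow, whereas idempotent operators cannot cause underflow. This second argument covers min-based networks only. For product-based networks, it leaves open when a fixed numerical range suffices, how large that range must be, and whether any advantage over probabilities remains.

We answer these questions for dynamic networks with time-invariant tables and one hidden variable per slice. Messages may be rescaled at every step, so only underflow that survives normalisation counts. In the table, Δ is a fixed non-empty finite set of rationals in (0,1).

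| Network | Table entries other than 0 and 1 | Recognising underflow |
|---|---|---|
| min-based | arbitrary | underflow never occurs |
| product-based | in Δ, which consists of powers of one number | EXPSPACE-complete |
| product-based | in any other Δ, such as {1/2, 1/3} | undecidable |
| Bayesian | powers of 1/2 | undecidable |

Thus, on the same scale of degrees, the possibilistic problem is decidable and the probabilistic one is not. Degrees of the form $2^{-k}$ are adopted in [14] for ease of presentation. For underflow, having a single base is exactly what makes the problem decidable.

The central result is a bound. If all non-zero degrees are powers of $\gamma$ and the network does not underflow, then every non-zero posterior degree is $\gamma^k$ with $k$ at most doubly exponential in the size of the network. Doubly exponential values do occur.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines underflow, and Section 5 outlines the proofs. Sections 6 and 7 treat the decidable and the undecidable cases.

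## 2 Background notions

A possibility distribution $\pi$ maps a finite set of worlds to $[0,1]$ and has maximum 1. The possibility $\Pi(\phi)$ of an event is the largest degree of a world in $\phi$ [6].

Suppose that $\Pi(e)>0$. Product-based conditioning sets $\Pi(x\mid e)=\Pi(x,e)/\Pi(e)$. Min-based conditioning sets $\Pi(x\mid e)=1$ if $\Pi(x,e)=\Pi(e)$, and $\Pi(x\mid e)=\Pi(x,e)$ otherwise. The joint distribution of a network is, correspondingly, the product or the minimum of its local tables.

**Definition 1.** A *dynamic network* has hidden variables $X_0,X_1,\dots$ with a finite domain $Q$, and observed variables $O_1,O_2,\dots$ with a finite domain $\Sigma$. It is given by three normalised tables $\pi(X_0)$, $\pi(X_t\mid X_{t-1})$ and $\pi(O_t\mid X_t)$, which do not depend on $t$. A dynamic Bayesian network has probability tables instead.

**Definition 2.** A *scale* is a non-empty finite set $\Delta$ of rationals in $(0,1)$. A network is *over* $\Delta$ if its table entries lie in $\Delta\cup\{0,1\}$. The scale is *geometric* if its elements are positive integer powers of one number $\gamma\in(0,1)$.

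A scale is non-geometric exactly when two of its elements have logarithms with an irrational ratio.

**Example 1.** A device is either *sound* or *faulty*, both with prior degree 1, and it never changes state. An alarm has degree 1/2 if the device is sound and 1 if it is faulty. Silence has the opposite degrees. After $T$ alarms, the product-based posterior degree of *sound* is $2^{-T}$. If the device may also change state, with degree 1/4, then all posterior degrees stay at least 1/8.

## 3 Related works and motivations

### 3.1 Underflow and rescaling

The usual protection against underflow is to normalise messages at each step [20]. This removes a factor common to all states but leaves their ratios unchanged. If these ratios are unbounded, every fixed-size format eventually fails to represent the degree of some possible state. Logarithms do not help, since they then overflow [14].

On a geometric scale, the exponents of the degrees are ranks in Spohn's sense [22]. Absence of underflow then means that repeated updating produces only finitely many epistemic states.

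### 3.2 Weighted automata

The normalised rank vectors are exactly the states built by Mohri's determinisation algorithm for min-plus automata [18]. Termination of this algorithm was characterised for unambiguous automata by the twins property [1, 18]. Kirsten [12] proved it decidable for polynomially ambiguous automata.

Almagor, Arbel and Sheinvald [2] proved that determinisability is decidable for integer weights. Through the reduction in Section 6.4, their theorem already implies decidability on geometric scales. To our knowledge, no elementary upper bound and no lower bound above PSPACE were known, either for termination or for determinisability. Our proofs do not use their theorem.

Comparing two weighted automata is undecidable, both for min-plus weights [3, 13] and, up to a constant factor, for probabilities [5]. Those results concern designated outputs. To prove underflow undecidable, a reduction must keep *all* states within a bounded ratio in the negative instances, on all inputs.

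Several ideas below are borrowed:

- Punishing an incorrect simulation of a counter machine by a change of weight appears in [3].
- Repeated squaring of counters is due to Lipton [15].
- Our induction on the number of small coordinates is in the spirit of Rackoff [21].
- Lemma 3 is a quantitative form of Hashiguchi's limitedness theorem [11], proved with Bojańczyk's game [4].
- Miller [16] used irrational constants to store counters in bounded clocks.

## 4 Underflow in dynamic networks

An *evidence* is a word $e=o_1\cdots o_T$ over $\Sigma$, with $T\ge 0$.

**Definition 3.** A dynamic possibilistic network *underflows* if, for every $\varepsilon>0$, there are an evidence $e$ with $\Pi(e)>0$ and a state $x$ such that
$$0<\Pi(X_T=x\mid e)<\varepsilon .$$
For Bayesian networks, $\Pi$ is replaced by probability.

In a min-based network every posterior degree is 0, 1 or a table entry, so underflow is impossible.

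In a product-based network, the vector $v_e(x)=\Pi(X_T=x,e)$ satisfies
$$v_{eo}(x')=\max_x\ v_e(x)\,\pi(x'\mid x)\,\pi(o\mid x'). \tag{1}$$
This is also the recursion used for *MPE* queries. The Bayesian recursion has a sum in place of the maximum. In both cases, the network underflows if and only if the ratios between non-zero entries of $v_e$ are unbounded as $e$ varies.

It is convenient to drop the normalisation of the tables. A *matrix system* consists of a non-zero row vector $v\in\{0,1\}^Q$ and non-negative matrices $A_a$, $a\in\Sigma$. It is *unbounded* if the ratios between non-zero entries of $vA_{a_1}\cdots A_{a_T}$ are unbounded as the word varies. Products are taken in either max-product or sum-product arithmetic.

**Proposition 1.** *In each of the following cases, one can build in polynomial time a network that underflows if and only if the given system is unbounded.*

1. *A max-product system with entries in $\Delta\cup\{0,1\}$ gives a product-based network over $\Delta$.*
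2. *A sum-product system with entries in $\{0,1/2,1\}$, where $v$ is a unit vector, gives a Bayesian network whose non-zero probabilities are powers of 1/2.*

**Proof.** Take hidden states $(q,a)\in Q\times\Sigma$, and let $(q,a)$ emit only $a$. Place the prior $v$ on $Q\times\{a_0\}$ for a fixed letter $a_0$.

In case 1, give the transition from $(q,a)$ to $(q',a')$ the degree $A_{a'}(q,q')$. To normalise, add an absorbing state that is reached from every state with degree 1 and emits a fresh symbol.

In case 2, give that transition the probability $2^{-k}A_{a'}(q,q')$, where $k$ is least with $2^k\ge|Q||\Sigma|$. The mass missing from each row is a sum of distinct powers $2^{-j}$ with $0\le j\le k+1$. Send each such $2^{-j}$ to an absorbing state $\bot_j$ that emits its own fresh symbol.

On evidence from $\Sigma^*$, the vector $v_e$ is a multiple of the system's vector, padded with zeros. After a fresh symbol it has at most one non-zero entry. ∎

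## 5 Overview of the solution

**Definition 4.** For a fixed scale $\Delta$, the problem $\pi_*$-**D-UF**$(\Delta)$ is the following.

*Input:* a product-based dynamic network over $\Delta$, given by its tables.

*Question:* does the network underflow?

The problem $P$-**D-UF** asks the same question for dynamic Bayesian networks whose non-zero probabilities are powers of 1/2.

### 5.1 Background on machines, automata and games

A *counter machine* is a deterministic program whose counters start at zero. An instruction either increments a counter, or tests a counter for zero and decrements it on the non-zero branch, or halts. We use four published results.

- **(F1)** Halting is undecidable for machines with two counters [17].
- **(F2)** Given a counter machine and $d$ in unary, it is EXPSPACE-hard to decide whether the machine halts with its counters always below $2^{2^d}$ [8, 9].
- **(F3)** The *value* of a probabilistic finite automaton is the supremum of its acceptance probabilities over all words. For automata with rational probabilities, it is undecidable whether the value is 1 [10].
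- **(F4)** A Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states [19]. The winner of a parity game has a positional winning strategy [7].

### 5.2 Description of the solution

- Section 6.1 shows that product-based networks can run *register programs*. These programs have no tests, but they can charge a penalty for a false claim.
- Section 6.2 uses penalties to implement doubly exponential counters, which gives hardness.
- Section 6.3 bounds the ranks of a network that does not underflow, which gives membership.
- Section 7.1 uses two incommensurable constants to store unbounded counters in bounded registers.
- Section 7.2 reduces the problem in (F3) to Bayesian underflow.

## 6 Analysis of underflow on geometric scales

### 6.1 From register programs to product-based networks

In this subsection $\Delta$ is any scale. Fix a base $\beta>1$, and call a constant $c$ *available* if $\beta^{-c}\in\Delta$.

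**Definition 5.** A *register program* has finitely many non-negative real registers, initially 0, and a finite control graph with an initial location. Each edge carries one of the following instructions, where $c$ is available:

- $\mathrm{inc}_c\,x$ replaces $x$ by $x+c$;
- $\mathrm{dec}_c\,x$ replaces $x$ by $\max(x-c,0)$;
- $x:=0$;
- $x:=\max(x,y)$;
- $\mathrm{pay}\ x$ replaces *every* register $y$ by $\max(y-p,0)$, where the *penalty* $p$ is the current value of $x$.

Every path from the initial location is an execution. The program is *unbounded* if the register values reached by its executions are unbounded.

Copying a register takes two instructions. We write `or` for a choice and `loop` for an arbitrary number of repetitions, possibly zero. An execution of a piece of code is *free* if it reaches the end of that code and all its penalties are zero.

Suppose that a piece of code changes $y$ only through penalties, whose total is $P$. Its effect on $y$ is then
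$$y\ \longmapsto\ \max(y-P,0). \tag{2}$$

**Proposition 2.** *From a register program one can build in polynomial time a product-based network over $\Delta$ that underflows if and only if the program is unbounded.*

**Proof.** We build a max-product system whose letters are the edges of the control graph. Its coordinates are the pairs $(\ell,x)$, where $\ell$ is a location and $x$ is a register or an extra symbol $z$.

After an execution ending at $\ell$, only the coordinates at $\ell$ will be non-zero. Writing $h_x$ for their values, we maintain $h_x=\beta^{x}h_z$ for every register $x$. Initially they are all 1. An edge from $\ell$ to $\ell'$ moves these values to $\ell'$, with the following changes.

| Instruction | Change |
|---|---|
| $\mathrm{inc}_c\,x$ | $h_y\leftarrow\beta^{-c}h_y$ for all $y\ne x$, including $z$ |
| $\mathrm{dec}_c\,x$ | $h_x\leftarrow\max(\beta^{-c}h_x,h_z)$ |
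| $x:=0$ | $h_x\leftarrow h_z$ |
| $x:=\max(x,y)$ | $h_x\leftarrow\max(h_x,h_y)$ |
| $\mathrm{pay}\ x$ | $h_y\leftarrow\max(h_y,h_x)$ for all $y$, including $z$ |

Each change preserves the invariant and is given by a matrix over $\Delta\cup\{0,1\}$. A word that is not an execution yields the zero vector. After an execution, the largest ratio is $\beta^{\max_x x}$. Proposition 1 completes the proof. ∎

**Example 2.** With $c=1$, consider

```
loop { t := x; loop { dec t }; pay t; inc x }
```

A round with $k$ decrements maps $x$ to $\min(x,k)+1$. The program is therefore unbounded, although it is bounded along every ultimately periodic execution (compare [12]). So underflow cannot be detected by repeating a single word.

### 6.2 From bounded counter machines to register programs

Choose $\delta\in\Delta$ and $\beta=1/\delta$. We use only the constant 1, so all registers are integers and every non-zero penalty is at least 1.

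Let $N_k=2^{2^k}$. The following code Test(k) has length $O(k+1)$.

```
Test(0):    dec t_0; pay t_0

Test(k+1):  a_k := 0; b_k := 0;
            loop { (inc b_k) or (inc a_k; b_k := 0);
                   t_k := max(a_k, b_k); Test(k);
                   dec t_{k+1} };
            pay t_{k+1}
```

**Lemma 1.**

1. *Test(k) has a free execution if and only if $t_k<N_k$ on entry.*
2. *If $a_k,b_k,t_k$ are assigned only inside copies of Test(k+1), they never exceed $N_k$.*

**Proof.** Part 1 is clear for $k=0$. In a free execution of Test(k+1), the pair $(a_k,b_k)$ increases lexicographically at each iteration. By induction it stays in $\{0,\dots,N_k-1\}^2$. Hence there are at most $N_k^2-1=N_{k+1}-1$ iterations, and this number can be attained without penalty. The final penalty is zero exactly when the number of iterations is at least the entry value of $t_{k+1}$.

For part 2, we check that $\max(a_k,b_k)<N_k$ at the head of the loop. An iteration raises this maximum to at most $N_k$. If it reaches $N_k$, the ensuing Test(k) cannot be free. By (2), the maximum is again below $N_k$ when that test ends. The register $t_k$ only receives this maximum or decreases. ∎

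**Theorem 1.** *For every scale $\Delta$, the problem $\pi_*$-**D-UF**$(\Delta)$ is EXPSPACE-hard.*

**Proof.** Take an instance of (F2) and put $N=N_d$. Define

```
Up(x):  inc x; t_d := x; Test(d)
```

Suppose that $x<N$ on entry. By Lemma 1 and (2), we have $x\le N$ throughout and $x<N$ on exit. A free execution exists exactly when $x+1<N$, and it increments $x$.

The program repeats *rounds*. A round begins with the following code, in which the `for` statement is unrolled.

```
s_0 := 0; Up(s_0);
for k = 0, ..., d-1:
    s_{k+1} := 0; u := s_k;
    loop { dec u; Up(s_{k+1}); Up(s_{k+1});
           v := s_k; loop { dec v; Up(s_{k+1}) }; pay v };
    pay u
```

In a free execution each loop runs at least $s_k$ times, so $s_{k+1}\ge s_k(s_k+2)$. As $s_0=1$, this gives $s_k\ge N_k-1$. Since also $s_d<N$, we obtain $s_d=N-1$. Running each loop exactly $s_k$ times is free.

The round then simulates the machine. Each counter has two registers, initialised by $x:=0$ and $\bar x:=s_d$. Instructions are translated as follows.

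- An increment becomes Up($x$); dec $\bar x$.
- The non-zero branch of a test becomes Up($\bar x$); dec $x$.
- The zero branch becomes pay $x$.

Free executions preserve $x+\bar x=N-1$. The three pieces of code can therefore be free exactly when $x<N-1$, $x>0$ and $x=0$, respectively. At the halting instruction, the program increments one further register $r$ and starts a new round.

In every execution, all registers other than $r$ stay at most $N$. For $a_k,b_k,t_k$ with $k<d$, this is Lemma 1. The register $t_d$ only receives an argument of Up or decreases. The remaining ones are only reset, decreased, copied from one another or raised by Up.

★ Suppose that the machine halts with its counters below $N$. Then a free round exists. Repeating it makes $r$ unbounded.

★ Suppose that it does not. Then every complete round has total penalty at least 1. By (2), $r$ never exceeds 1.

The program has polynomial size, so Proposition 2 finishes the proof. ∎

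**Example 3.** Apply this construction to a fixed machine that never halts. The resulting network has size polynomial in $d$ and does not underflow. Yet it has a non-zero posterior degree $\delta^{k}$ with $k\ge 2^{2^d}-1$. Writing the exponent alone takes at least $2^d$ bits.

### 6.3 From underflow to a bounded search

On a geometric scale, replace each degree $\gamma^k$ by the *cost* $k$, and replace 0 by $\infty$. Recursion (1) becomes
$$\kappa_{eo}=\kappa_e\otimes C_o,$$
where $\otimes$ is the min-plus product.

In general, a *cost system* consists of an initial vector and matrices $C_o$ on $n$ states, with entries in $\{0,\dots,W\}\cup\{\infty\}$ and $W\ge1$. For a word $u$, let $C_u$ be the product of its matrices. Let $S(e)$ be the set of states where $\kappa_e$ is finite. If this set is non-empty, the *spread* of $e$ is the difference between the largest and the smallest finite entry of $\kappa_e$. Underflow means that spreads are unbounded.

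**Theorem 2.** *There is an absolute constant $c$ such that, if the spreads of a cost system are bounded, they are at most*
$$(2W)^{(cn)^{4n}} .$$

Until this theorem is proved, we assume that all spreads are at most some finite number $H$.

#### 6.3.1 Definition of limit blocks

Let $S=S(e)$ and $S'=S(eu)$ be non-empty. A *block* from $S$ to $S'$ is the $S\times S'$ submatrix of $C_u$, with one integer subtracted from all its entries. Since $S'$ depends only on $S$ and $u$, a product of consecutive blocks is a block.

A *limit block* from $S$ to $S'$ is an entrywise limit, in $\mathbb Z\cup\{+\infty\}$, of blocks from $S$ to $S'$. By continuity of minimum and addition, a product of consecutive limit blocks is a limit block.

**Lemma 2.** *Let $M$ be a limit block.*

1. *If $M$ has a finite entry, the minimum of every column is at most $2H$ above the least entry of $M$.*
2. *Suppose that $M$ goes from $S$ to $S$. Let $U\subseteq S$ be non-empty and let $K$ be a number. Assume that every finite entry $M(i,j)$ with $j\in U$ has $i\in U$ and $M(i,j)\ge-K$. Then $M(p,p)\ge-K$ for every $p\in S$.*

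**Proof.** Consider a block defined by $e$ and $u$, and let $\mu=\min\kappa_e$. For $i'\in S$ and $j,j'\in S'$,
$$\mu+\min_{i\in S}C_u(i,j)\le\kappa_{eu}(j)\le\kappa_{eu}(j')+H\le\mu+C_u(i',j')+2H.$$
This proves part 1 for blocks, and the inequality passes to limits.

For part 2, suppose that $M(p,p)<-K$. In the $k$-th power of $M$, all entries in the columns of $U$ are at least $-kK$. The $(p,p)$ entry is at most $kM(p,p)$. For large $k$ this contradicts part 1. ∎

#### 6.3.2 Removal of expensive entries

We next show that, when no path has a very negative cost, expensive entries of a block can be made infinite without changing its negative entries. The next lemma is the tool. Its bound is linear in the size of the graph, which is what keeps Theorem 2 elementary.

**Lemma 3.** *Consider a finite directed multigraph with $V$ vertices. Its edges are labelled by $n\times n$ matrices over $\{0,\dots,D\}\cup\{\infty\}$. Fix vertices $v,v'$ and a non-empty set $E$ of pairs of indices. For a walk from $v$ to $v'$ whose labels have min-plus product $R$, put $\mu=\min_{(i,j)\in E}R(i,j)$. If $\mu$ has a finite upper bound over all such walks, then it is at most $DV2^{O(n^3)}$.*

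**Proof.** Following [4], we define a game. Its *tokens* are the pairs $(i,j)$, and the tokens $(i,i)$ are initially active. Each round has three steps.

- The first player extends a walk from $v$ by one edge, with label $R_0$ say. The first player loses if no edge is available.
- The second player selects a set of moves $(i,j)\to(i,j')$, where $(i,j)$ is active and the cost $R_0(j,j')$ is finite.
- The targets of the selected moves become the new set of active tokens.

The second player must ensure two conditions:

- **(a)** whenever the walk is at $v'$, some active token belongs to $E$;
- **(b)** no infinite chain of selected moves contains infinitely many moves of positive cost.

Suppose that $\mu\le\mu_0<\infty$ on all walks from $v$ to $v'$. Let $R$ and $R'$ be the products before and after a round. The second player selects the moves with
$$R(i,j)+R_0(j,j')=R'(i,j')\le\mu_0 .$$
Costs are non-negative, so the active tokens are exactly the entries of the current product that are at most $\mu_0$. This gives (a). Every chain has total cost at most $\mu_0$, which gives (b). So the second player wins.

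The failure of (b) is recognised by a Büchi automaton with $2n^2$ states that guesses a chain. Determinise it by (F4), and take the product with the graph and the set of active tokens. Treat a failure of (a) as an immediate loss. This yields a parity game with $V'=V2^{O(n^3)}$ positions at which a round can start. Fix a positional winning strategy for the second player.

Play any walk from $v$ to $v'$ against this strategy. By (a), some chain leads from an initial token to $E$. Suppose that it has more than $n^2V'$ moves of positive cost. Two of these then start at the same position and the same token. The first player can repeat the intervening rounds forever, which violates (b). Hence $\mu\le Dn^2V'$. ∎

Let $M_1,\dots,M_T$ be consecutive blocks, with $M_t$ going from $S_{t-1}$ to $S_t$. A *path* on a time interval chooses one state of $S_t$ at each time $t$ of the interval, using only finite entries. Its *cost* is the sum of those entries, and its *gain* is minus its cost.

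**Lemma 4.** *There is an absolute integer $c_1$ for which the following holds, with $F(G)=(2G)^{c_1n^3}$. Let $G\ge1$ be an integer. Suppose that all finite entries of $M_1,\dots,M_T$ are at most $G$, and that no path on any interval gains more than $G$. Let $M=M_1\otimes\dots\otimes M_T$. Then some limit block $M'$ from $S_0$ to $S_T$ satisfies, for all $i,j$:*

1. $\min(M'(i,j),0)=\min(M(i,j),0)$;
2. *if $M(i,j)>F(G)$, then $M'(i,j)=\infty$.*

**Proof.** Let $\varphi_t(j)$ be the least cost of a path that starts at any time and ends in $j$ at time $t$. Paths of length zero are allowed, so $-G\le\varphi_t\le0$ and $\varphi_0=0$. The matrices
$$R_t(i,j)=\varphi_{t-1}(i)+M_t(i,j)-\varphi_t(j)$$
have entries in $\{0,\dots,2G\}\cup\{\infty\}$.

Let $Y_t$ be the entrywise minimum of $G$ and $R_1\otimes\dots\otimes R_t$, where the empty product is the min-plus identity. Form a graph whose vertices are the distinct triples $v_t=(S_t,\varphi_t,Y_t)$. For each $t$, add an edge from $v_{t-1}$ to $v_t$ labelled $R_t$, padded with $\infty$ to size $n\times n$. This graph has at most $2^n(G+1)^{n+n^2}$ vertices.

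Consider any walk from $v_0$ to $v_T$, with product $R$. The terms $\varphi$ telescope, so $R(i,j)+\varphi_T(j)$ is a block from $S_0$ to $S_T$.

Since the labels are non-negative, the truncation of a product at $G$ is determined by the previous truncation and the next label. Thus $\min(R,G)=Y_T$ on $S_0\times S_T$. As $\varphi_T\ge-G$, every block obtained in this way satisfies property 1.

Let $E$ be the set of pairs with $M(i,j)>F(G)$. If it is empty, take $M'=M$. Otherwise, the original walk has $R(i,j)\ge M(i,j)>F(G)$ throughout $E$. For a suitable $c_1$, this exceeds the bound of Lemma 3. So there is a sequence of walks along which all entries in $E$ tend to infinity.

The corresponding blocks have entries at least $-G$, so a subsequence converges in $\mathbb Z\cup\{+\infty\}$. Its limit is the required $M'$. ∎

#### 6.3.3 Proof of Theorem 2

Put $m=n4^n$. Define numbers $L_n<\dots<L_0$ by
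$$L_n=W,\qquad G_k=5mL_{k+1},\qquad L_k=mF(G_k)+G_k+1 .$$
Then $2L_k\le(2L_{k+1})^{O(n^4)}$, so $L_0+W\le(2W)^{(cn)^{4n}}$ for a suitable $c$. Suppose, for a contradiction, that $e=o_1\cdots o_T$ has spread at least $L_0+W$.

**Heights.** Let $S_t=S(o_1\cdots o_t)$, and let $q\in S_T$ maximise $\kappa_e$. For $i\in S_t$, let $g_t(i)$ be the least cost, in the original matrices, of going from $i$ at time $t$ to $q$ at time $T$. Put $\lambda_t=\min_{i\in S_t}g_t(i)$, which is finite.

Costs are non-negative, and every state of $S_t$ has a predecessor in $S_{t-1}$. Hence $0\le\lambda_{t-1}-\lambda_t\le W$. From now on, costs and gains refer to the blocks
$$M_t=C_{o_t}-(\lambda_{t-1}-\lambda_t)$$
from $S_{t-1}$ to $S_t$. Their finite entries lie in $[-W,W]$.

Call $y_t(i)=g_t(i)-\lambda_t$ the *height* of $i$ at time $t$. Heights lie in $\mathbb N\cup\{\infty\}$, and at every time some state has height 0. A path from $i$ at time $s$ to $j$ at time $t$ satisfies
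$$y_s(i)\le\text{cost}+y_t(j). \tag{3}$$
In particular, the height at the end of a path is at least the gain of that path.

**The induction.** We prove the following statement for $k=0,\dots,n$.

> $(I_k)$ There is a time interval that contains a path of gain at least $L_k$, and at each time of which at most $n-k$ states have height below $L_k$.

Statement $(I_n)$ is false, since some state always has height 0. This will be the contradiction.

For $(I_0)$, take the whole interval. Some path across it has original cost at most $\min\kappa_e$. Also $\lambda_0\ge\kappa_e(q)-W$ and $\lambda_T=0$. So this path gains at least $\kappa_e(q)-W-\min\kappa_e\ge L_0$.

Now assume $(I_k)$ with $k<n$, on an interval $J$. Write
$$L=L_k,\qquad L'=L_{k+1},\qquad G=G_k,\qquad K=3L'.$$

**Claim.** *Some path within $J$ gains more than $K$ and has all its heights below $L$.*

The claim implies $(I_{k+1})$. Take such a path, and let $s$ be the last time at which its accumulated gain is below $L'$. The part from time $s+1$ onwards gains more than $3L'-(L'+W)\ge L'$. By (3), all heights on this part lie in $[L',L)$. At each of its times, therefore, at most $n-k-1$ states have height below $L'$.

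**Proof of the claim.** Suppose that it fails. Since $L\ge4mL'$, we can choose a shortest path $\rho$ within $J$ that gains at least $4mL'$. By minimality, every path within the time span of $\rho$ gains at most $4mL'+W\le G$.

Let $t_0$ be the starting time of $\rho$. Let $t_a$ be the first time at which $\rho$ has gained more than $K$ since $t_{a-1}$. Each such piece gains at most $K+W\le4L'$, so $t_1,\dots,t_m$ all exist.

Let $B_a$ be the product of the blocks between $t_{a-1}$ and $t_a$. Let $B'_a$ be the limit block that Lemma 4 provides for it. Writing $p_a$ for the state of $\rho$ at time $t_a$, we have
$$B'_a(p_{a-1},p_a)<-K. \tag{4}$$

Let $U_m$ consist of one state of height 0 at time $t_m$. Going backwards, define
$$U_{a-1}=\{\,i: B'_a(i,j)<\infty\text{ for some }j\in U_a\,\}.$$
These sets are non-empty, by (4) and Lemma 2(1). If $B'_a(i,j)$ is finite, then $B_a(i,j)\le F(G)$. So by (3), every state of $U_a$ has height at most $mF(G)$ at time $t_a$.

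We next show that
$$B'_a(i,j)\ge-K\qquad\text{for all } i \text{ and all } j\in U_a. \tag{5}$$
Otherwise $B_a(i,j)<-K$, because the two matrices have the same negative entries. Take a path that realises this entry. Its total cost is negative and each of its prefixes costs at least $-G$. So each of its suffixes costs at most $G$. By (3), all its heights are at most $G+mF(G)<L$. This path would satisfy the claim, so (5) holds.

There are at most $n4^n=m$ possible triples $(S_{t_a},U_a,p_a)$. Hence two indices $a<b$ in $\{0,\dots,m\}$ have the same triple $(S,U,p)$. Consider the limit block
$$M=B'_{a+1}\otimes\dots\otimes B'_b$$
from $S$ to $S$. By the definition of the sets $U_a$ and by (5), every finite entry $M(i,j)$ with $j\in U$ has $i\in U$ and is at least $-(b-a)K$. By (4), $M(p,p)<-(b-a)K$. This contradicts Lemma 2(2), which proves the claim and the theorem. ∎

**Theorem 3.** *For every geometric scale $\Delta$, the problem $\pi_*$-**D-UF**$(\Delta)$ is EXPSPACE-complete.*

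**Proof.** Hardness is Theorem 1. By Theorem 2, a network underflows if and only if some evidence has spread above the stated bound.

Guess this evidence one symbol at a time, storing only $\kappa_e-\min\kappa_e$, and stop when the bound is exceeded. Each step increases the spread by at most $W$, so this takes exponential space. Savitch's theorem removes the nondeterminism. ∎

### 6.4 From underflow to determinisation

A min-plus automaton assigns to each word the least weight of an accepting run. It is *determinisable* if some deterministic min-plus automaton computes the same function.

**Corollary 1.** *For min-plus automata with integer weights written in binary, deciding whether Mohri's algorithm terminates is EXPSPACE-complete, and deciding determinisability is EXPSPACE-hard. Both lower bounds hold with weights in $\{0,1\}$.*

**Proof.** The algorithm enumerates the vectors $\kappa_e-\min\kappa_e$, so it terminates exactly when spreads are bounded. Adding a constant to all initial and transition weights preserves spreads and yields a cost system. The logarithm of the bound in Theorem 2 is exponential even when $W$ is written in binary. The search in Theorem 3 therefore gives membership.

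The matrix systems of Section 6.2 have costs in $\{0,1,\infty\}$. Since EXPSPACE is closed under complement, this gives hardness of termination.

For determinisability, add a single final state to such a system. For each state $q$, add a new letter $\$_q$ that leads from $q$ to the final state at cost 0. The word $e\$_q$ then has weight $\kappa_e(q)$.

If spreads are bounded, Mohri's algorithm determinises this automaton. Conversely, take an equivalent deterministic automaton. For $q,q'\in S(e)$, the difference $\kappa_e(q)-\kappa_e(q')$ depends only on $q$, $q'$ and the state it reaches after $e$. So spreads are bounded. ∎

## 7 Analysis of underflow on other scales and in Bayesian networks

### 7.1 From the halting problem to non-geometric scales

**Theorem 4.** *For every non-geometric scale $\Delta$, the problem $\pi_*$-**D-UF**$(\Delta)$ is undecidable.*

**Proof.** Choose $\beta$ so that 1 and an irrational number $\alpha$ are both available. Let $\theta\in(0,1)$ be the fractional part of $\alpha$.

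For any $c\in\mathbb Z+\alpha\mathbb Z$, a program can perform $x:=\max(x+c,0)$, by executing the increments before the decrements. With a scratch register $t$, it can also perform $x:=\max(x,y+c)$ and $x:=\max(x,c)$. Define

```
Cap(x):  t := max(x - 3, 0); pay t
```

This leaves $x\le3$, and it is free if $x\le3$ already.

**The program.** Given a two-counter machine, the program repeats rounds. Each round follows the instructions of the machine and guesses the outcome of every test.

With each counter we associate a real number $\xi$, equal to 0 at the start of a round. An increment shifts $\xi$ by $\theta$ or by $\theta-1$. A decrement shifts it by $-\theta$ or by $1-\theta$. The execution chooses the shift, and a counter value $k$ always gives $\xi\equiv k\theta\pmod 1$.

Let $Z$ consist of $\theta$ and all values that $\xi$ has taken just after an increment in the current round. The counter has four registers, whose *intended values* are
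$$x=2+\xi,\qquad \bar x=2-\xi,\qquad u=2+\xi-\min Z,\qquad \bar u=2-\xi+\max Z .$$
A round initialises them to $2$, $2$, $2-\theta$ and $2+\theta$. A shift is added to $x$ and $u$, and subtracted from $\bar x$ and $\bar u$. After the shift of an increment, the program executes $u:=\max(u,2)$ and $\bar u:=\max(\bar u,2)$.

One more register $f$ is reset to 0 at the start of each round and monitors the tests.

- On a non-zero branch, before the decrement, execute $f:=\max(f,\ x-1,\ \bar x)$.
- On a zero branch, execute $f:=\max(f,\ u,\ \bar u-1)$.

The intended value of $f$ is computed by the same rules from the intended values of the other registers. It stays below 2 exactly when
$$0<\xi<1\ \text{ on every non-zero branch},\qquad Z\subset(\xi,\xi+1)\ \text{ on every zero branch}. \tag{6}$$

After each simulated instruction, the program caps all nine of these registers. At the halting instruction it executes pay $f$, adds 2 to a register $r$, and starts a new round. The caps and resets keep every register other than $r$ bounded, in all executions.

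★ Suppose that the machine halts. Follow its computation, and choose the shifts so that $\xi$ is the fractional part of $k\theta$. Since $\theta$ is irrational, $\xi=0$ exactly when $k=0$, and $Z\subset(0,1)$. Hence (6) holds.

The four registers of each counter stay in $[1,3]$ and equal their intended values, and all caps are free. The only penalty is the final value of $f$, which is a fixed number below 2. Repeating this round makes $r$ unbounded.

★ Suppose that the machine does not halt. Then every complete round takes a wrong branch. Consider the first one.

If it is a non-zero branch with $k=0$, then $\xi$ is an integer. If it is a zero branch with $k>0$, then an earlier increment produced the value $k$, so some element of $Z$ differs from $\xi$ by an integer. In both cases (6) fails, and the intended final value of $f$ is at least 2.

Let $P$ be the penalty paid so far in the round. Each of the nine registers is at least its intended value minus $P$. Indeed, shifts and maxima preserve this inequality, truncation at zero only raises a value, and a penalty lowers a register by at most its amount. After pay $f$, the total penalty of the round is therefore at least 2. By (2), $r$ never exceeds 2.

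So the program is unbounded exactly when the machine halts. Proposition 2 and (F1) conclude the proof. ∎

### 7.2 From the value 1 problem to Bayesian networks

**Theorem 5.** *The problem $P$-**D-UF** is undecidable.*

**Proof.** We first recall why (F3) holds for automata with probabilities in $\{0,1/2,1\}$. Let $D$ be a common denominator of the probabilities, and take $k\ge1$ with $2^k\ge D$.

On an original letter, the new automaton enters a waiting state that records the pending state and letter. Each occurrence of a new letter *toss* supplies a waiting state with one fair bit. After $k$ bits, the automaton uses the number drawn to complete the transition if that number is below $D$, and draws again otherwise. Original states ignore *toss*. Waiting states are not final, and they move to a rejecting sink on original letters.

Inserting tosses into a word never gives more than its original acceptance probability, and long runs of tosses approach that probability. So the value is unchanged.

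Now take such an automaton, with stochastic matrices $P_a$, initial state $q_0$ and final states $Q_f$. Define a sum-product system with one coordinate $x_q$ per state and an extra coordinate $z$. Initially $z=1$ and all $x_q=0$. Every letter preserves $z$. A letter $a$ and a new letter $\#$ act by
$$a:\quad x_q\leftarrow\sum_{q'}P_a(q,q')\,x_{q'},\qquad\qquad \#:\quad x_q\leftarrow z+[q\in Q_f]\,x_{q_0}.$$

Before the first $\#$, only $z$ is non-zero. Let $s_j$ be the value of $x_{q_0}$ just before the $j$-th $\#$, so that $s_1=0$. The letters $a$ take averages. Hence, from the $j$-th $\#$ until the next one, all coordinates lie in $[1,1+s_j]$. Moreover,
$$s_{j+1}=1+p_js_j,$$
where $p_j$ is the acceptance probability of the reverse of the word between these two occurrences of $\#$.

★ Suppose that the value is $\lambda<1$. Then $s_j\le1/(1-\lambda)$ for all $j$, so the system is bounded.

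★ Suppose that the value is 1. Then each word can be chosen so that $s_{j+1}\ge s_j+1/2$. The ratio $x_{q_0}/z$ is therefore unbounded.

Proposition 1(2) gives the required Bayesian network. ∎

## 8 Conclusions

For dynamic networks with time-invariant tables and one hidden variable per slice, the numerical advantage of possibility theory has three levels. Min-based networks cannot underflow. Product-based networks on a geometric scale can, but this is decidable in exponential space, and the ranks of a safe network are at most doubly exponential. On any other finite rational scale the problem is undecidable, as it already is for Bayesian networks whose probabilities are powers of 1/2.

Two questions remain open here. Several hidden variables per slice can be merged into one, so underflow of their joint posterior stays decidable on geometric scales, but we have not determined its exact complexity. One may also ask only that rounding small degrees to zero never changes an *MPE* answer. That requirement is close to determinisability, for which Corollary 1 gives a lower bound only.
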